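# ON THE NUMBER OF PARAMETERS IN STOCHASTIC PROGRAMMING WITH PROBABILITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a nonatomic probability space, the exact value function of the Ioffe–Yudin problem with $n$ probability constraints depends on $(1+o(1))\,2^{n(n+1)}/(n+1)!$ independent parameters of the distribution. In the worst case, this is also the number of situations needed in an equivalent model, and the number of real constants needed in a semialgebraic formula for the value. The proof also shows that the 0/1-polytopes in $\mathbb R^d$ span, under Minkowski addition, a space of dimension $(1+o(1))\,2^{d^2}/d!$.

A plan that responds to random data is often required to meet each of several constraints with a prescribed probability. In ([1]) Ioffe and Yudin minimized the probability of an unwanted event under two such constraints, without convexity assumptions. They sorted the outcomes into nine situations and expressed the value through linear combinations of the nine probabilities. They regarded the passage to $n$ constraints as a combinatorial matter. The number of situations then becomes doubly exponential. Below we determine, up to a factor $1+o(1)$, how far these data can be compressed, and we give a list of data attaining the bound.

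The question reduces to finding the dimension of the span of certain support functions. For matroid polytopes the dimension is exponential, since coordinate simplices generate them ([2]). In general, the decomposition of a maximum of linear forms into short maxima ([3], [4]) gives an upper bound, which exceeds the true value by a factor of order $4^n/n$. We know of no earlier lower bound that is more than exponential in $n$.

Our lower bound uses a property of random vertices of the cube. Following ([5], [6]), Xie ([7]) proved that almost every hyperplane through $d$ vertices of the $d$-cube contains no further vertex. We need to control all parallel hyperplanes as well. Theorem 4 does this, though without the explicit error term of ([7]).

**1°.** Let $(\Omega,\mathcal F,P)$ be a complete nonatomic probability space, $X$ a separable Banach space, and $n\ge2$. Sets $G_0(\omega),\dots,G_n(\omega)\subset X$ are given such that: a) their graphs belong to $\mathcal F\otimes\mathcal B(X)$; b) they are nonempty, and $G_0(\omega)\ne X$. A *plan* is a measurable map $x:\Omega\to X$.

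**Problem.** For $\alpha\in[0,1]^n$, find the infimum $S(\alpha)$ of

$$P\{x(\omega)\in G_0(\omega)\}\tag{1}$$

over the plans satisfying

$$P\{x(\omega)\in G_i(\omega)\}\ge\alpha_i,\qquad i=1,\dots,n.\tag{2}$$

We put $S(\alpha)=+\infty$ if (2) is inconsistent. For $n=2$ this is Problem II of ([1]). Nonatomicity is not listed there, but Theorem 1 of ([1]) needs it: on a one-point space, (1) takes only the values 0 and 1. Atoms may be admitted if plans may be randomized.

Put $d=n+1$ and $Q=\{0,1\}^d$, with coordinates numbered $0,\dots,n$. Unit vectors are denoted by $e_i$, and the vector of ones by $\mathbf 1$. Define $\psi(x,\omega)\in Q$ by letting $\psi_0=1$ when $x\notin G_0(\omega)$, and $\psi_i=1$ when $x\in G_i(\omega)$, $i\ge1$. Set

$$K(\omega)=\{v\in Q:\ v\le\psi(x,\omega)\text{ for some }x\in X\}.$$

This set is closed downwards and contains every $e_i$. Any subset of $Q$ with these two properties is called a *situation*. For $n=2$ we obtain the nine situations of ([1]). For $d\ge4$ there are at least $2^{\binom d{\lfloor d/2\rfloor}}$ situations, since any family of vectors with $\lfloor d/2\rfloor$ ones may be added to all the vectors with fewer ones.

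Let $p_K=P\{K(\omega)=K\}$. For nonempty $W\subset Q$ put $h_W(\lambda)=\max_{v\in W}\lambda\cdot v$, and let

$$h_p(\lambda)=\sum_Kp_Kh_K(\lambda),\qquad\lambda\in\mathbb R^d_+.$$

The same notation is used for signed weights. A hat on a vector means that coordinate 0 is deleted. The following lemma is the usual convexity argument for integrals of set-valued maps ([1], [8]).

**Lemma 1.** *The function $S=S_p$ depends only on $p$, and*

$$S_p(\alpha)=\sup_{\lambda\ge0,\ \lambda_0=1}\{1+\hat\lambda\cdot\alpha-h_p(\lambda)\},\tag{3}$$

$$h_p(\lambda)=\max_{\alpha\in[0,1]^n}\{1+\hat\lambda\cdot\alpha-S_p(\alpha)\}\qquad(\lambda\ge0,\ \lambda_0=1).\tag{4}$$

*In particular, $S_p=S_{\tilde p}$ if and only if $h_p=h_{\tilde p}$.*

*Proof.* By the measurable projection and selection theorems ([9], Ch. III), each event $\{v\in K(\omega)\}$ is measurable and carries a measurable map $x_v$ with $\psi(x_v(\omega),\omega)\ge v$.

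Let $R=\sum_Kp_K\operatorname{conv}K$. For every plan, the mean $E\psi(x(\omega),\omega)$ lies in $R$. Conversely, let $z=\sum_Kp_K\sum_{v\in K}\theta_{Kv}v\in R$. Cut each event $\{K(\omega)=K\}$ into parts of probabilities $p_K\theta_{Kv}$, and use $x_v$ on the corresponding part. This plan has $E\psi\ge z$.

Hence $1-S(\alpha)$ is the largest $t$ with $(t,\alpha)\in R-\mathbb R^d_+$, or $-\infty$ if there is none. By separation, this inclusion means that $\lambda\cdot(t,\alpha)\le h_p(\lambda)$ for all $\lambda\ge0$. By continuity and homogeneity it suffices to take $\lambda_0=1$, which gives (3).

The inequality $\ge$ in (4) follows from (3). Equality is attained at $\alpha=\hat z$, where $z$ maximizes $\lambda\cdot z$ on $R$. ∎

Every distribution $p$ occurs, even with linear constraints. Let $\Omega=[0,1]$, let $V(\omega)$ be a random $d\times r$ matrix of zeros and ones with no zero row, and let $\Delta$ be the standard simplex in $X=\mathbb R^r$. Put

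$$H_i(\omega)=\{x\in\Delta:(V(\omega)x)_i\ge1\},\qquad G_0=X\setminus H_0,\qquad G_i=H_i\quad(i\ge1).\tag{5}$$

A point $x\in\Delta$ lies in $H_i$ exactly when all columns in its support have a one in row $i$. Thus $K(\omega)$ is the downward closure of the set of columns of $V(\omega)$. With $r=2^d$, and repeated columns allowed, this can be any situation.

**2°.** Denote by $D_n$ the dimension of the polytope $\mathcal H=\{h_p\}$, the convex hull of the functions $h_K$ on $\mathbb R^d_+$. Several ways of simplifying the problem lead to this one number.

By a *formula with $m$ constants* we mean a first-order formula of the ordered field $\mathbb R$ with $m$ real parameters. Its length and its rational coefficients are unrestricted. Maxima of affine functions, linear programs and semidefinite programs are all of this kind.

**Theorem 1.** *Each of the following numbers equals $D_n$:*

*a) the least number of continuous real functions of $p$ that determine the function $S_p$ (linear forms attain this minimum);*

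*b) the least number of linear forms in $p$ that determine the single value $S_p(\alpha)\in[0,1]\cup\{+\infty\}$, where $\alpha$ is any fixed vector with all $\alpha_i<1$ and $\sum_i(1-\alpha_i)<1$;*

*c) the least $m$ such that every $p$ can be replaced, without changing $S_p$, by a distribution on at most $m+1$ situations;*

*d) the least $m$ such that, for every $p$, the graph of $S_p$ over the consistent $\alpha$ is defined by a formula with $m$ constants. The formula may depend on $p$.*

Sets of the form $T_{\lambda,t}=\{v\in Q:\lambda\cdot v>t\}$ are called *threshold sets*, and *positive* threshold sets if $\lambda\ge0$. The *dual* of $T$ is $T^*=\{v:\mathbf 1-v\notin T\}$. For a positive threshold set $T$, let

$$q_p(T)=\sum_{K\cap T\ne\emptyset}p_K.$$

This is the probability that some decision $x$ achieves $\psi(x,\omega)\in T$.

**Theorem 2.** *As $n\to\infty$,*

$$D_n=(1+o(1))\,\frac{2^{n(n+1)}}{(n+1)!}.\tag{6}$$

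*The sums $q_p(T)+q_p(T^*)$, one for each unordered pair of dual positive threshold sets, determine $S_p$. Their number is $(1+o(1))D_n$.*

The lower bound comes from problems (5) with square matrices, and it persists at finite precision. Define the *distance* $\rho$ between two problems as the infimum of the $\delta\ge0$ with the following property: every plan of either problem is matched by a plan of the other that is worse by at most $\delta$ in (1) and in each probability in (2). Since $h_p(\mu)$ is the maximum of $\mu\cdot E\psi$ over plans,

$$|h_p(\mu)-h_{\tilde p}(\mu)|\le\rho\,\|\mu\|_1\qquad(\mu\ge0).\tag{7}$$

**Theorem 3.** *For large $n$ there is a family $\mathcal V$ of $N=(1+o(1))\,2^{n(n+1)}/(n+1)!$ square 0/1-matrices of order $d$, with no zero rows, that has the following property. Among the problems (5) with $V(\omega)\in\mathcal V$, the value function determines every probability $p_V=P\{V(\omega)=V\}$. For two such problems at distance $\rho$,*

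$$\max_{V\in\mathcal V}|p_V-\tilde p_V|\le2^{d+2}d^{\,d+3}\rho.\tag{8}$$

**Corollary 1.** *Given any $m\le N-2$ continuous real functions of $p$, there are two problems of this class on which all $m$ functions agree and whose distance is at least*

$$\frac{2^{-d-2}d^{-d-3}}{m+1}\ge2^{-n^2-O(n)}.$$

Thus an accuracy of $n^2+O(n)$ binary digits already requires asymptotically all the parameters. We make no such claim for coarse approximation.

For comparison, $D_2=7$, so the nine probabilities of ([1]) contain just one redundancy besides their sum. In the numbering used there, the uniform distributions on situations $1,2,9$ and on situations $3,4,6$ give the same value function. Indeed, both have $3h_p(\lambda)=3a+2b+c$, where $a\ge b\ge c$ are the coordinates of $\lambda$.

To see that there is no other relation, let $\sum\nu_K=0$ and $h_\nu=0$. The differences $h_\nu(\mathbf 1+e_i)-h_\nu(\mathbf 1)$ give $\nu_5=\nu_7=\nu_8=0$. The value at $\mathbf 1$ gives $\nu_1=\nu_9$. The values at $e_i+e_j$ give $\nu_3=\nu_4=\nu_6=-\nu_9$, and then the zero sum gives $\nu_2=\nu_9$.

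**3°.** We prove Theorem 1. Write $D=D_n$.

a) Since $p\mapsto h_p$ is linear and $\mathcal H$ has dimension $D$, some $D$ linear forms determine $h_p$. Conversely, choose $D+1$ situations with affinely independent $h_K$. By Lemma 1, any functions that determine $S_p$ separate the points of the $D$-simplex of distributions on these situations. By invariance of domain, at least $D$ continuous functions are needed.

b) By a), $D$ forms suffice. Suppose that a linear map $L$ determines $S_p(\alpha)$. Let $\nu$ be a signed weight with $\sum\nu_K=0$ and $L\nu=0$. We show that $h_\nu=0$. This implies $\operatorname{rank}L\ge D$, because $\nu\mapsto h_\nu$ has rank $D$ on the weights with zero sum.

First let $\lambda>0$, $\lambda_0=1$ and $2\max_i\lambda_i<\sum_i\lambda_i$. Consider the vectors $w^0=\mathbf 1$ and $w^i=\mathbf 1-e_i$, $i=1,\dots,n$. Since $\lambda\cdot w^i>\max_j\lambda_j$, the vector $w^i$ is the unique maximizer of $\lambda\cdot v$ on the smallest situation containing it. The hypothesis on $\alpha$ says that $\alpha$ is interior to the simplex with vertices $\hat w^0,\dots,\hat w^n$.

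Choose a maximizer $v_K$ of $\lambda\cdot v$ in every situation $K$. Then $\alpha$ is interior to the convex hull of the $\hat v_K$. Hence $\alpha=\sum p_K\hat v_K$ for a distribution with all $p_K>0$. Write $\sum p_Kv_K=(t,\alpha)$. This point lies in the set $R$ from Lemma 1, and $t+\hat\lambda\cdot\alpha=h_p(\lambda)$. Therefore

$$S_p(\alpha)\le1-t=1+\hat\lambda\cdot\alpha-h_p(\lambda),$$

and by (3) equality holds.

For small $\varepsilon$ of either sign, $p+\varepsilon\nu$ is a distribution with the same image under $L$. By (3),

$$S_p(\alpha)=S_{p+\varepsilon\nu}(\alpha)\ge S_p(\alpha)-\varepsilon h_\nu(\lambda).$$

So $h_\nu(\lambda)=0$. Since $d\ge3$, homogeneity and continuity extend this to the whole cone

$$\Gamma=\Big\{\lambda\ge0:\ 2\max_i\lambda_i\le\sum_i\lambda_i\Big\}.$$

Now let $\lambda_i\ge\sum_{j\ne i}\lambda_j$ for some $i$. As $e_i\in K$, the maximum $h_K(\lambda)$ is attained at a vector with $v_i=1$. So $h_K(\lambda)-\lambda_i$ does not depend on $\lambda_i$ in this range. Because $\sum\nu_K=0$, neither does $h_\nu(\lambda)$. Lowering $\lambda_i$ to $\sum_{j\ne i}\lambda_j$ brings $\lambda$ into $\Gamma$. Hence $h_\nu=0$ on all of $\mathbb R^d_+$.

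c) By Carathéodory's theorem, $D+1$ situations suffice. The convex hulls of at most $D$ functions $h_K$ are finitely many sets of dimension less than $D$, so they do not cover $\mathcal H$.

d) By c), formula (3) can be written with $D+1$ probabilities, one of which is determined by the others.

For the converse we use transcendence degree, as was done for generic polygons in ([10]). The functions in the span of $\mathcal H$ are determined by their values at rational points with $\lambda_0=1$. So there are such points $\lambda^1,\dots,\lambda^D$ for which the vectors $(h_p(\lambda^j))_{j\le D}$ fill a set with nonempty interior in $\mathbb R^D$. Choose $p$ for which these $D$ numbers are algebraically independent over $\mathbb Q$.

If $S_p$ is defined with constants $c_1,\dots,c_m$, then by (4) so is each number $h_p(\lambda^j)$. By Tarski's elimination of quantifiers, these numbers are algebraic over $\mathbb Q(c_1,\dots,c_m)$. Hence $m\ge D$. ∎

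**4°.** We turn to the upper bound in Theorem 2. Let $\lambda\ge0$ and $\Lambda=\sum\lambda_i$. A situation $K$ meets $T_{\lambda,t}$ exactly when $t<h_K(\lambda)$. Hence $h_p(\lambda)=\int_0^\Lambda q_p(T_{\lambda,t})\,dt$.

The dual $T^*_{\lambda,t}=\{v:\lambda\cdot v\ge\Lambda-t\}$ is again a positive threshold set. It equals $T_{\lambda,\Lambda-t}$ for all but finitely many $t$. The substitution $t\mapsto\Lambda-t$ therefore gives

$$h_p(\lambda)=\frac12\int_0^\Lambda\big[q_p(T_{\lambda,t})+q_p(T^*_{\lambda,t})\big]\,dt.\tag{9}$$

So the sums in Theorem 2 determine $S_p$, and their number is at least $D_n$.

To count them, let $t_k$ and $t_k^+$ be the numbers of threshold sets and of positive threshold sets in $\{0,1\}^k$. Put $b_k=2^{k(k-1)}/k!$, so that $b_d$ is the main term of (6). The classical bound for the number of regions of a central arrangement ([11]) gives

$$t_k\le2\sum_{j=0}^k\binom{2^k-1}{j}=(2+o(1))\,2^kb_k.\tag{10}$$

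A *flip* replaces $v_i$ by $1-v_i$ in some set of coordinates. Suppose a positive threshold set depends on all $k$ coordinates and is flipped. The directions of monotonicity of the result identify the flip, and hence the original set. So at most $2^{-k}t_k$ positive threshold sets depend on all $k$ coordinates. Since $b_k/b_{k-1}=4^{k-1}/k\ge1$,

$$t_d^+\le\sum_{k=0}^d\binom dk2^{-k}t_k\le(2+o(1))\,b_d+O(2^db_{d-1})=(2+o(1))\,b_d.$$

A set with $T=T^*$ is determined by its part in the facet $v_0=0$. So there are at most $t^+_{d-1}=o(b_d)$ self-dual positive threshold sets. The number of sums is at most $(t_d^++t_{d-1}^+)/2$, and

$$D_n\le\tfrac12(t_d^++t_{d-1}^+)\le(1+o(1))\,b_d.\tag{11}$$

**5°.** Call a set $\sigma=\{v^1,\dots,v^d\}\subset Q$ *generic* if: a) its points are affinely independent; b) the only vectors in $\{-1,0,1\}^d$ parallel to its affine hull are the differences $v^i-v^j$; c) none of these differences is a unit vector.

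By b) and c), the normal to a generic set has no zero coordinate.

**Theorem 4.** *As $d\to\infty$, $d$ independent uniform points of $Q$ form a generic set with probability tending to 1. Thus there are $(1-o(1))\,2^{d^2}/d!$ generic sets.*

We use three published results. Here $C$ denotes absolute constants.

(A) Rudelson and Vershynin ([12]). There is $\gamma<1$ such that, for a $d\times d$ matrix $M$ of independent uniform signs and every $\varepsilon\ge0$,

$$P\Big\{\min_{\|c\|_2=1}\|Mc\|_2\le\varepsilon d^{-1/2}\Big\}\le C\varepsilon+\gamma^d.$$

(B) Nguyen and Wood ([13], Theorem 1.1 with $u=1$). Let $B$ be a $(d-1)\times d$ matrix with independent uniform entries in $\{0,1\}$. The group $\mathbb Z^{d-1}/B\mathbb Z^d$ converges in law to a probability distribution on finite abelian groups. In particular, its order is bounded in probability as $d\to\infty$.

(C) Let $\xi$ be uniform on $\{0,1\}^d$, and let $a\in\mathbb Z^d$, $y\in\mathbb R$. If $a$ has $s\ge1$ nonzero coordinates, then $P\{\xi\cdot a=y\}\le s^{-1/2}$ (Erdős, [14]). If its coordinates take $k$ different values, then $P\{\xi\cdot a=y\}\le Ck^{-3/2}$ (Sárközy and Szemerédi, [15]).

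The use of the group in (B) to bound denominators appears in ([7]). Here (A) bounds the numerators as well, which lets us test all of $\{-1,0,1\}^d$ at once.

*Proof.* Condition c) fails with probability at most $d^32^{-d}$.

Let $V$ have columns $v^1,\dots,v^d$, and let $M=2V-\mathbf 1\mathbf 1^{\mathsf T}$. If $\sum c_j=0$, then $Mc=2Vc$. By (A), with probability $1-o(1)$,

$$\|c\|_2\le2d^{0.55}\|Vc\|_2\qquad\text{whenever }\sum_jc_j=0.\tag{12}$$

This gives condition a).

Let $B$ have rows $v^j-v^d$, $j<d$. Given $v^d$, change the sign of column $k$ whenever $v^d_k=1$. This produces independent uniform 0/1 entries and does not change $B\mathbb Z^d$. By (B), the order $g$ of $\mathbb Z^{d-1}/B\mathbb Z^d$ is at most $d^{0.04}$ with probability $1-o(1)$.

Assume this bound and (12), and suppose that b) fails. Then there is $u=Vc\in\{-1,0,1\}^d$ with $\sum c_j=0$, where $c$ is neither zero nor of the form $e_i-e_j$. Note that $u=B^{\mathsf T}(c_1,\dots,c_{d-1})^{\mathsf T}$. For each $j<d$ there is $y\in\mathbb Z^d$ with $By=ge_j$, so $gc_j=u\cdot y$ is an integer. By the zero sum, so is $gc_d$. Thus $a=gc$ is an integer vector, and by (12), $\|a\|_2\le2d^{1.09}\le d^{1.1}$ for large $d$.

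For a positive integer $g$, let $A_g$ be the set of nonzero $a\in\mathbb Z^d$ with zero sum and $\|a\|_2\le d^{1.1}$, other than the vectors $g(e_i-e_j)$. Put $\pi_g(a)=P\{\xi\cdot a\in\{-g,0,g\}\}$. The rows of $V$ are independent copies of $\xi$, so it suffices to prove

$$\sum_{g\le d}\ \sum_{a\in A_g}\pi_g(a)^d\to0.\tag{13}$$

Let $s$ and $k$ be as in (C). We split $A_g$ into four classes.

1. Let $s\le10^4$. There are polynomially many such $a$. Some subset of the coordinates has its sum outside $\{-g,0,g\}$. Otherwise all nonzero coordinates would equal $\pm g$, with at most one of each sign, and $a$ would be $g(e_i-e_j)$. Hence $\pi_g(a)\le1-2^{-10^4}$.

2. Let $10^4<s\le d/\ln d$. For large $d$ there are at most $(3d^{2.1})^{d/\ln d}\le10^d$ such $a$. By (C), $\pi_g(a)\le0.03$.

3. Let $s>d/\ln d$ and $k\le d^{0.45}$. Choosing first the values and then their positions gives at most $(3d^{1.1})^{d^{0.45}}d^{0.45d}=d^{(0.45+o(1))d}$ vectors. By (C), $\pi_g(a)\le3(\ln d/d)^{1/2}=d^{-0.5+o(1)}$.

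4. Let $s>d/\ln d$ and $k>d^{0.45}$. By comparison of volumes, the ball of radius $d^{1.1}$ contains at most $(Cd^{0.6})^d$ integer points. By (C), $\pi_g(a)\le Cd^{-0.675}$.

Each class contributes an exponentially small amount, uniformly in $g$. This proves (13). ∎

**6°.** We now attach to each generic set a linear functional that detects it. Write $\bar\sigma=\{\mathbf 1-v:v\in\sigma\}$.

**Lemma 2.** *Let $\sigma$ be generic, and let a nonempty set $F\subset Q$ lie in a hyperplane parallel to $\sigma$. Then $F$ is a translate of a subset of $\sigma$ or of $-\sigma$. In particular $|F|\le d$, with equality only for $F=\sigma$ and $F=\bar\sigma$.*

*Proof.* Fix $f\in F$. By genericity, every other point of $F$ equals $f+v^i-v^j$ for a pair $(i,j)$ with $i\ne j$. The difference of two such points is again a difference of points of $\sigma$. By affine independence, the two pairs must then agree in the first or in the second index.

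Distinct pairs that agree pairwise in this way all have the same first index or all have the same second index. Indeed, if $(i,j)$ and $(i,l)$ occur with $j\ne l$, a pair with first index other than $i$ cannot agree with both. Hence $F\subset f+v^i-\sigma$ or $F\subset f-v^j+\sigma$.

No coordinate is constant on $\sigma$, since the normal is not a multiple of a unit vector. So the only translates of $\sigma$ and $-\sigma$ inside $Q$ are $\sigma$ and $\bar\sigma$. ∎

Fix a generic $\sigma$. Let $B$ again have rows $v^j-v^d$, and put $H=d^{d/2}$. The signed maximal minors of $B$ form an integer normal $\lambda$ to $\sigma$, which we may take with either orientation. By Hadamard's inequality, $1\le|\lambda_k|\le H$ for all $k$.

Since these minors are nonzero integers, Cramer's rule gives vectors $z^1,\dots,z^d$ with

$$z^i\cdot(v^j-v^l)=\delta_{ij}-\delta_{il},\qquad\|z^i\|_\infty\le H.$$

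Put $\varepsilon=1/(2d^2H)$. For $I\subset\{1,\dots,d\}$ let $\mu^I=\lambda+\varepsilon\sum_{i\in I}z^i$, so that $\|\mu^I-\lambda\|_1\le\frac12$. Define

$$\ell_{\sigma,\lambda}(h)=-\frac1\varepsilon\sum_I(-1)^{|I|}h(\mu^I).\tag{14}$$

This is a local version of the alternating sums used for coordinate simplices in ([2], [16]).

**Lemma 3.** *Let $W\subset Q$ be nonempty, and let $F$ be the set of maximizers of $\lambda\cdot v$ on $W$. Then $\ell_{\sigma,\lambda}(h_W)=1$ if $F=\sigma$, and $\ell_{\sigma,\lambda}(h_W)=0$ if $F\ne\sigma,\bar\sigma$.*

*Proof.* Distinct values of $\lambda\cdot v$ on $Q$ differ by at least 1. Replacing $\lambda$ by $\mu^I$ changes such a difference by at most $\frac12$. Hence $h_W(\mu^I)=h_F(\mu^I)$ for every $I$.

Let $F\ne\sigma,\bar\sigma$. By Lemma 2, $F$ lies in a translate of $\pm(\sigma\setminus\{v^i\})$ for some $i$. So $z^i\cdot v$ is constant on $F$, and $h_F(\mu+\varepsilon z^i)-h_F(\mu)$ does not depend on $\mu$. Pair $I$ with $I\cup\{i\}$ in (14). What remains is a constant times $\sum_{I\not\ni i}(-1)^{|I|}=0$.

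Let $F=\sigma$. We have $z^i\cdot v^j=\beta_i+\delta_{ij}$ for some numbers $\beta_i$. Therefore

$$h_\sigma(\mu^I)=\lambda\cdot v^1+\varepsilon\sum_{i\in I}\beta_i+\begin{cases}\varepsilon,&I\ne\emptyset,\\0,&I=\emptyset.\end{cases}$$

The alternating sums of the first two terms vanish, and that of the last equals $-\varepsilon$. ∎

*Proof of Theorems 2 and 3.* Flips preserve genericity and change the signs of the corresponding coordinates of the normal. For each generic set, exactly two of the $2^d$ flips produce a set with a strictly positive normal. So such sets make up the fraction $2^{1-d}$ of all generic sets.

Choose one of them from each pair $\{\sigma,\bar\sigma\}$, and call the resulting family $\Sigma$. By Theorem 4, $N=|\Sigma|=(1-o(1))\,b_d$. Write each $\sigma\in\Sigma$ as the columns of a matrix, in some fixed order, and let $\mathcal V$ be the family of these matrices. They have no zero row, because no coordinate is constant on $\sigma$.

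In (5), the matrix of $\sigma$ produces the situation $K_\sigma$, the downward closure of $\sigma$. On $\mathbb R^d_+$ we have $h_{K_\sigma}=h_\sigma$. Let $\ell_\sigma$ be the functional (14) with the positive normal. All its points $\mu^I$ lie in $\mathbb R^d_+$.

A set $\tau\in\Sigma$ other than $\sigma$ contains neither $\sigma$ nor $\bar\sigma$. So Lemma 3 gives

$$\ell_\sigma(h_{K_\tau})=\delta_{\sigma\tau}\qquad(\sigma,\tau\in\Sigma).$$

The $N$ functions $h_{K_\sigma}$ are thus linearly independent, and $D_n\ge N-1$. Together with (9) and (11), this proves Theorem 2.

For a distribution $p$ on $\Sigma$ we obtain $p_\sigma=\ell_\sigma(h_p)$. By Lemma 1, the value function therefore determines $p$. Finally, $\|\mu^I\|_1\le2dH$, so (7) and (14) give

$$|p_\sigma-\tilde p_\sigma|\le2d^2H\cdot2^d\cdot2dH\,\rho=2^{d+2}d^{\,d+3}\rho.$$

This is (8). ∎

*Proof of Corollary 1.* By the topological Radon theorem ([17]), a continuous map from an $(m+1)$-simplex to $\mathbb R^m$ takes the same value at two points of disjoint faces. Apply it to the distributions on $m+2$ members of $\mathcal V$. We obtain $p$ and $\tilde p$ with disjoint supports on which the given functions agree. Some $|p_V-\tilde p_V|$ is at least $1/(m+1)$, and (8) gives the first bound. The second follows from $m+1\le N\le b_d$ and $d^d/d!\le e^d$. ∎

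**7°.** The restriction to $\lambda\ge0$ came from the inequalities (2). Without it, the same argument applies to all 0/1-polytopes.

**Corollary 2.** *The support functions of the 0/1-polytopes in $\mathbb R^d$ span a linear space of dimension $(1+o(1))\,2^{d^2}/d!$.*

*Proof.* For $\lambda\in\mathbb R^d$ put $t_\pm=(\Lambda\pm\|\lambda\|_1)/2$. All values $\lambda\cdot v$, $v\in Q$, lie in $[t_-,t_+]$. Hence $h_W(\lambda)-t_-$ is the length of the set of $t\in[t_-,t_+]$ for which $W$ meets $T_{\lambda,t}$. This interval is preserved by $t\mapsto\Lambda-t$, so dual threshold sets may be paired as in (9). At most $t_{d-1}$ threshold sets are self-dual. By (10), the dimension is at most

$$1+\tfrac12(t_d+t_{d-1})\le(1+o(1))\,2^{d^2}/d!.$$

For the lower bound, discard the generic sets containing $0$ or $\mathbf 1$, which are a vanishing fraction of all. Choose one $\sigma$ from each remaining pair $\{\sigma,\bar\sigma\}$. By Lemma 2, the affine hull of $\sigma$ does not contain $0$. Orient its normal so that $\lambda\cdot v>0$ on $\sigma$.

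By Lemma 3, the pair of functionals $(\ell_{\sigma,\lambda},\ell_{\sigma,-\lambda})$ takes the values $(1,1)$ on $h_\sigma$ and $(1,0)$ on $h_{\sigma\cup\{0\}}$. It vanishes on $h_\tau$ and $h_{\tau\cup\{0\}}$ for every other chosen $\tau$. Hence all these functions are linearly independent. By Theorem 4 there are $(1-o(1))\,2^{d^2}/d!$ of them. ∎
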